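# A logarithmic law for drift information in discretely observed non-ergodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider non-degenerate scalar diffusions with Lipschitz coefficients and a positive multiplicative drift parameter, observed with step $h_n\downarrow0$. The continuous record is supposed to carry information of order $\beta_n$. Assume that $\beta_n$ is a log-concave function of the time span, growing at least linearly, and that $h_n(\log\beta_n)^p$ is bounded for some $p>1$. We prove that the best rate for the drift that can be guaranteed over all such models is $\{h_n^{-1}\log(1+h_n\beta_n)\}^{1/2}$. Under these assumptions, the continuous-time rate $\sqrt{\beta_n}$ is therefore guaranteed if and only if $h_n\beta_n$ is bounded. The lower bound is realized by a smooth model that does not depend on $n$. Its proof uses a sharp formula for the Fisher information of one transition.

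**Keywords** Non-ergodic diffusions · Discrete observations · Lower bounds · Rates of convergence · Fisher information

## 1 Introduction

### 1.1 Model

Let $X=X^\vartheta$ solve

$$dX_t=\mu U(X_t)\,dt+\sqrt\sigma\,V(X_t)\,dW_t,\tag{1}$$

where $W$ is a Wiener process independent of $X_0$, and $U,V$ are known. The parameter $\vartheta=(\mu,\sigma)$ lies in a product $\Theta=\Xi\times\Pi$ of non-degenerate compact intervals, with $\Pi\subset(0,\infty)$. Its true value is $\vartheta_0=(\mu_0,\sigma_0)$. We observe $X$ at the times $t_i=ih_n$, $0\le i\le n$, where $h=h_n\downarrow0$ and $T_n:=nh_n\to\infty$. Put

$$S(x):=\frac{U^2(x)}{V^2(x)},\qquad I(t):=\int_0^tS(X_s)\,ds.\tag{2}$$

Then $I(T_n)/\sigma$ is the observed information on $\mu$ in the continuous record. If it has order $\beta_n$, the continuous-time maximum likelihood estimator converges at the rate $\sqrt{\beta_n}$.

### 1.2 Rates of convergence for non-ergodic diffusions

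For regular ergodic diffusions, high-frequency sampling loses no drift information to first order (Gobet 2002). The small remaining loss is studied by Aït-Sahalia and Mykland (2003) and, for the CKLS model, by Ning and Shimizu (2026). The continuous-time rate is also preserved for non-recurrent Ornstein–Uhlenbeck processes (Shimizu 2012b) and, under conditions on the design, for non-ergodic Cox–Ingersoll–Ross processes (Ben Alaya et al. 2020). Tran and Ngô (2022) prove local asymptotic mixed normality for further classes of diffusions.

Another line of work assumes only the order of an information-like integral. Jacod (2006) obtained the rate $\sqrt{T_n}$ when a weighted version of $I(T_n)$ has order $T_n$, with no condition linking $n$ and $h_n$. Shimizu (2012a) allowed the integral of $S/C^k$, where $C$ dominates the coefficients, to have an arbitrary order $\beta_{n,k}$. He proposed $\sqrt{\beta_{n,k}}$ as the natural rate and attained it under further conditions. In the unweighted case $k=0$, which corresponds to the continuous-time rate, these conditions force $V$ to be bounded. He left the removal of the loss caused by weighting as an open problem.

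We determine how much can be obtained from the order $\beta_n$ of the unweighted information. The answer is expressed by

$$\Lambda_h(\beta):=\frac1h\log(1+h\beta).\tag{3}$$

Under the assumptions in the abstract, every model admits an estimator with rate $\sqrt{\Lambda_{h_n}(\beta_n)}$, and some model admits no faster one. For $h_n=n^{-\nu}$, this has the following consequences.

- If $\beta_n=T_n$, the rate $\sqrt{T_n}$ is guaranteed exactly when $nh_n^2=O(1)$. This familiar restriction can be removed in regular ergodic models and in Jacod's setting, but here it is necessary.
- If $\beta_n=T_n^\gamma$, $\gamma>1/2$, and $h_n\beta_n\to\infty$, the guaranteed rate is $\sqrt{n^\nu\log n}$, however large $\gamma$ is.
- If $\beta_n=e^{2\mu T_n}$ and $\nu>1/2$, the guaranteed rate is only $\sqrt n$.

We know of no earlier lower bound for these classes.

Section 2 defines the classes, and Sect. 3 states the results. Section 4 works out polynomial designs. Section 5 lists the cases left open, and Sect. 6 contains the proofs.

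## 2 Classes of diffusion processes

The following is the case $k=0$ of Definition 1 in Shimizu (2012a).

**Definition 1** We write $X\in\mathcal D_0(\beta_n,T_n)$ if both $I(T_n)/\beta_n$ and $\beta_n/I(T_n)$ are bounded in probability as $n\to\infty$.

**Definition 2** A *growth function* is an increasing bijection $B:[0,\infty)\to[1,\infty)$ such that $B(t+1)\le c_BB(t)$ for a constant $c_B$. It is *regular* if $\log B$ is concave and $B(t)\ge ct^\gamma$ for some $c,\gamma>0$.

The functions $(1+t)^\gamma$, $\exp(t^\alpha)$ with $0<\alpha<1$, and $e^{2t}$ are regular growth functions. If $B$ is a growth function and $\mu>0$, so is $B(\mu\,\cdot)$.

*Example 1* (Standard models) An ergodic model in which $S$ has a finite positive stationary mean belongs to $\mathcal D_0(T_n,T_n)$. The Ornstein–Uhlenbeck process, with $U(x)=x$, $V=1$ and $\mu>0$, belongs to $\mathcal D_0(e^{2\mu T_n},T_n)$.

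*Example 2* (Short intervals of low noise) Let $p>1$, $\mu>0$ and $X_0=0$. For $x\ge e^3$, put $y=\frac13\log x$ and

$$U(x)=6x,\qquad V(x)=x\Big(y^p+\frac1{e^{-2y}+\sin^2\pi y}\Big)^{-1/2}.$$

Extend $U,V$ to positive smooth functions that are constant on $(-\infty,0]$. This is the case $B(t)=e^{2t}$ of the construction in Sect. 6.4, so it also belongs to $\mathcal D_0(e^{2\mu T_n},T_n)$. When $y$ crosses the integer $j$, the continuous record gains information of order $e^j$. The sample gains at most a multiple of $e^j\wedge h^{-1}$.

## 3 Upper and lower bounds

### 3.1 Assumptions

**Assumption 1** *For some $L\ge1$, the functions $U,V$ are $L$-Lipschitz and $V\ge1/L$.*

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and $\Theta$. Put

$$D_h:=\sqrt{V^2+h^2U^2},\qquad S_h:=\frac{U^2}{D_h^2}=\frac S{1+h^2S}.\tag{4}$$

We write $E_x$ for expectation given $X_0=x$, and $m_\vartheta(x):=E_x[X_h^\vartheta]$.

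### 3.2 An attainable rate

Let $\tilde\sigma_n$ be the projection onto $\Pi$ of

$$\frac1{\lfloor1/h\rfloor}\sum_{i=1}^{\lfloor1/h\rfloor}\frac{(X_{t_i}-X_{t_{i-1}})^2}{hV^2(X_{t_{i-1}})}.$$

Put $a_i:=\sqrt{hS_h(X_{t_{i-1}})}$. Starting from $K_0=0$, select observations recursively by

$$\chi_i:=\mathbf 1\{a_i^2\ge\lambda h^2+h^3K_{i-1}\},\qquad K_i:=K_{i-1}+\chi_ia_i^2.\tag{5}$$

Here $\lambda:=16C_0^2$, where $C_0\ge1$ is the constant in (14) below. Define $\hat\mu_n$ as the minimizer of $|G_n|$ on $\Xi$, where

$$G_n(\mu):=\sum_{i=1}^n\chi_i\frac{U}{D_h^2}(X_{t_{i-1}})\big\{X_{t_i}-m_{(\mu,\tilde\sigma_n)}(X_{t_{i-1}})\big\}.\tag{6}$$

If $K_n=0$, take any fixed value. The use of exact conditional means follows Bibby and Sørensen (1995) and Jacod (2006). The selection (5) makes $G_n$ monotone and controls the error caused by $\tilde\sigma_n$. The estimator does not use $\beta_n$.

**Theorem 1** *Suppose Assumption 1, and that $X^{\vartheta_0}\in\mathcal D_0(B(T_n),T_n)$ for a growth function $B$. Let $T_n'\le T_n$ satisfy $T_n'\to\infty$ and*

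$$h_n\log\{2+h_nB(T_n')\}\,\sup_{t\le T_n'}\frac t{B(t)}\to0.\tag{7}$$

*Then $\sqrt{\Lambda_{h_n}(B(T_n'))}\,(\hat\mu_n-\mu_0)$ is tight.*

*Remark 1* If $B(t)\ge ct$ and $h_n\log B(T_n)\to0$, one can take $T_n'=T_n$.

### 3.3 Information in one transition

For a starting point $x$, let $x_s$ solve $\dot x_s=\mu U(x_s)$, $x_0=x$. Put

$$v_s:=V(x_s),\qquad\bar V^2:=\frac1h\int_0^hv_s^2\,ds,\qquad Q:=\frac{\sqrt h\,|U(x)|}{\bar V}.\tag{8}$$

For bounded coefficients, the score for $\mu$ of the continuous record is $M_t:=\sigma^{-1/2}\int_0^t(U/V)(X_s)\,dW_s$. The Fisher information of one transition is therefore

$$\mathcal I_h(x):=E_x\big[(E_x[M_h\mid X_h])^2\big].$$

Let $C_b^\infty$ denote the bounded smooth functions with bounded derivatives of all orders.

**Theorem 2** *Suppose that $0\notin\Xi$. For every $\varepsilon>0$ there is $\varepsilon'=\varepsilon'(\varepsilon,L,\Theta)>0$ with the following property. If $U,V\in C_b^\infty$ satisfy Assumption 1, and*

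$$H\ge\max\{2,h^{-1},\|U\|_\infty,\|V\|_\infty\},\qquad h\log H\le\varepsilon',$$

*then, for all $x\in\mathbb R$ and $\vartheta\in\Theta$,*

$$\big|\sqrt{\sigma\mathcal I_h(x)}-Q\big|\le\varepsilon Q+Ch.\tag{9}$$

*Remark 2* Up to a factor $1+O(h)$, the quantity $Q^2/h$ is the *harmonic* mean of $S(x_s)$ over the step. The information in a continuous record involves the *arithmetic* mean of $S$. The two can be far apart when $V$ varies greatly within a step.

Gaussian contrasts whose variance is integrated along the flow are familiar from small-noise inference (Guy et al. 2014). The point of Theorem 2 is that the exact transition law carries no further information to first order, uniformly over the higher derivatives of $U$ and $V$.

### 3.4 A lower bound

In this subsection $\Xi\subset(0,\infty)$ and $X_0=0$. Let $P^n_\vartheta$ be the law of the sample, and put $b_n(\mu):=\Lambda_{h_n}(B(\mu T_n))$.

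**Theorem 3** *Let $B$ be a regular growth function and let $p>1$. There are positive smooth functions $U,V$, depending only on $B$ and $p$, with bounded derivatives of every positive order and $\inf V>0$, such that:*

(i) *$X^\vartheta\in\mathcal D_0(B(\mu T_n),T_n)$ for every $\vartheta\in\Theta$.*

*Moreover, the following hold for every design satisfying*

$$h_n\{\log B(T_n)\}^p=O(1).\tag{10}$$

(ii) *If $\vartheta_0\in\Theta$, $\mu_n\in\Xi$ and $\sqrt{b_n(\mu_0)}(\mu_n-\mu_0)\to0$, then*

$$\|P^n_{(\mu_n,\sigma_0)}-P^n_{\vartheta_0}\|_{TV}\to0.$$

(iii) *Fix $\sigma$, any estimators $\bar\mu_n$ and any subsequence. The set of $\mu\in\Xi$ for which $\sqrt{b_n(\mu)}(\bar\mu_n-\mu)\to0$ in $P^n_{(\mu,\sigma)}$-probability along that subsequence has Lebesgue measure zero.*

Consider all models that satisfy Assumption 1 and property (i). We call $r_n(\mu)$ the *worst-case rate for $B$* if two conditions hold:

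- each such model has an estimator for which $r_n(\mu)(\hat\mu_n-\mu)$ is tight under every $\vartheta$;
- some such model satisfies (iii) with $r_n$ in place of $\sqrt{b_n}$.

By concavity, $\log B(\mu T_n)\le(1\vee\mu)\log B(T_n)$. Theorem 3 and Theorem 1, applied to $B(\mu_0\,\cdot)$, thus give the following.

**Corollary 1** *Let $B$ be regular with $B(t)\ge ct$, and suppose (10) for some $p>1$. Then the worst-case rate for $B$ is*

$$\sqrt{\frac{\log(1+h_n\beta_n)}{h_n}},\qquad\beta_n=B(\mu T_n).$$

*It has the order of $\sqrt{\beta_n}$ if and only if $h_n\beta_n=O(1)$.*

## 4 Examples

Let $\Xi\subset(0,\infty)$ and $h_n=n^{-\nu}$ with $0<\nu<1$.

### 4.1 Polynomial growth of information

Let $B(t)=(1+t)^\gamma$ with $\gamma>1/2$. The worst-case rate is

$$\begin{cases}T_n^{\gamma/2}&\text{if }\nu\ge\gamma/(1+\gamma),\\[2pt]\sqrt{n^\nu\log n}&\text{if }\nu<\gamma/(1+\gamma).\end{cases}$$

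Condition (10) holds with $p=2$, so one model gives the lower bound for all $\nu$. For the upper bound, we check (7).

- If $\gamma\ge1$, Remark 1 applies.
- If $\gamma<1$ and $\nu\ge\gamma/(1+\gamma)$, then $(1-\gamma)(1-\nu)<\nu$, and (7) holds with $T_n'=T_n$.
- Otherwise take $T_n'=h_n^{-a}$ with $1/\gamma<a<\min\{(1-\nu)/\nu,\,1/(1-\gamma)\}$. Then (7) holds and $\Lambda_{h_n}(B(T_n'))\asymp n^\nu\log n$.

### 4.2 Exponential growth of information

Let $B(t)=e^{2t}$ and $\nu>1/2$. Then (10) holds with $p=\nu/(1-\nu)$, and $b_n(\mu)\sim2\mu n$. The worst-case rate is $\sqrt n$, and Example 2 realizes it. That model has the same continuous-time rate $e^{\mu T_n}$ as the Ornstein–Uhlenbeck process, for which sampling preserves the rate.

*Remark 3* These examples do not conflict with Jacod (2006) or Shimizu (2012a). Their function $V$ is unbounded, so Shimizu's Assumption $(H[0])$ fails. For $k\ge1$, the weighted information over $[0,\infty)$ is finite almost surely, by (19) and (20) below.

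## 5 Concluding remarks

The logarithm has a simple interpretation. Once the continuous information exceeds $1/h$, each further doubling must leave information of order $1/h$ in the sample. It need leave no more, because the whole doubling can occur between two observations.

Corollary 1 concerns the worst model in a class, and individual models can allow faster rates. Among the designs $h_n=n^{-\nu}$, we have not settled two natural cases. One is exponential growth with $\nu\le1/2$. The other is $\beta_n=T_n^\gamma$ with $\gamma\le1/2$ and $\nu\le(1-\gamma)/(2-\gamma)$, where Theorem 3 applies but Theorem 1 does not directly give a matching rate.

## 6 Proofs

Throughout, $h$ is small enough in terms of $L$ and $\Theta$.

### 6.1 Auxiliary results

For $X_0=x$, put $\xi_s:=X_s-x_s$ and $\zeta:=\sup_{s\le h}|\xi_s|/\bar V$.

**Lemma 1** *Under Assumption 1, for $s\le h$ and $0<\varepsilon\le1$,*

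$$|x_s-x|+|v_s-\bar V|\le Ch|U(x)|,\qquad v_s^2\le\bar V^2+Ch|U(x)|\bar V;\tag{11}$$

$$E_x\zeta^2\le Ch,\qquad\|\xi_h\|_2\le(1+C\sqrt h)\sqrt{\sigma h}\,\bar V;\tag{12}$$

$$P_x(\zeta>\varepsilon)\le2e^{-c\varepsilon^2/h}.\tag{13}$$

*Moreover, with all functions evaluated at $x$,*

$$|m_{\vartheta'}-m_\vartheta-(\mu'-\mu)hU|\le C_0\big\{|\mu'-\mu|(h^2|U|+h^{3/2}D_h)+|\sigma'-\sigma|h^{3/2}D_h\big\}.\tag{14}$$

*Proof* Gronwall's inequality gives $|\dot x_s|\le C|U(x)|$, so $v$ is $C|U(x)|$-Lipschitz. It takes the value $\bar V$ somewhere on $[0,h]$, and $\int_0^hv|\dot v|\le Ch|U(x)|\bar V$. This proves (11).

Let $Z_s:=\sqrt\sigma\int_0^sV(X)\,dW$. The equation for $\xi$ gives $\sup_{s\le t}|\xi_s|\le2\sup_{s\le t}|Z_s|$ for $t\le h$. Also,

$$\langle Z\rangle_t^{1/2}\le\sqrt{\sigma h}\,\Big(\bar V+L\sup_{s\le t}|\xi_s|\Big).$$

Doob's inequality yields $E_x\zeta^2\le Ch(1+E_x\zeta^2)$, which is the first bound in (12). The second follows from $|\xi_h-Z_h|\le Ch\bar V\zeta$. Until $|\xi|$ reaches $\varepsilon\bar V$, we have $\langle Z\rangle\le Ch\bar V^2$. The exponential martingale inequality then gives (13).

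For (14), drive both equations by the same $W$ and put $Y:=X^{\vartheta'}-X^\vartheta$. By (11) and (12),

$$\|U(X_s)-U(x)\|_2\le C(h|U|+\sqrt hD_h),\qquad\|V(X_s)\|_2\le CD_h.$$

Itô's isometry and Gronwall's inequality give

$$\sup_{s\le h}\|Y_s\|_2\le C|\mu'-\mu|\,h(|U|+\sqrt hD_h)+C|\sigma'-\sigma|\sqrt hD_h.$$

Insert these bounds in

$$E_xY_h=(\mu'-\mu)\int_0^hE_xU(X_s^\vartheta)\,ds+\mu'\int_0^hE_x\big[U(X_s^{\vartheta'})-U(X_s^\vartheta)\big]ds.\qquad\square$$

Call $x$ *fast* if $V(x)\le\kappa h|U(x)|$, and *slow* otherwise, with $\kappa$ as in the next lemma.

**Lemma 2** *Under Assumption 1, there are constants $\kappa\ge8$ and $\varepsilon_0\in(0,1]$ such that, on $\{\zeta\le\varepsilon_0\}$ and for all $s\le h$:*

(a) *if $x$ is slow, then $S(X_s)\le C\{S_h(x)+\zeta^2\}$ and $S(X_s)\le2S_h(X_s)$;*

(b) *if $x$ is fast, then $S_h(X_s)\ge ch^{-2}$.*

*Proof* By (11), $|X_s-x|\le Ch|U(x)|+\zeta\bar V$ and $\bar V\le V(x)+Ch|U(x)|$.

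Let $x$ be slow. For $\kappa$ large and $\varepsilon_0$ small, we get $\bar V\le2V(x)$ and

$$V(X_s)\ge V(x)/2,\qquad|U(X_s)|\le2|U(x)|+2L\zeta V(x).$$

Thus $S(X_s)\le C\{S(x)+\zeta^2\}$ and $h^2S(X_s)\le1$, which give (a).

If $x$ is fast, then $|X_s-x|\le Ch|U(x)|$. Hence $|U(X_s)|\ge|U(x)|/2$ and $V(X_s)\le Ch|U(x)|$, which give (b). $\square$

The next lemma is the main tool for the lower bound. The continuous record gives $\sigma\mathcal I_h\le\int_0^hE_xS(X_s)\,ds$. We show that a perturbation of the drift can be redistributed over the step at a logarithmic cost. In effect, a change of clock turns part of it into a perturbation of the diffusion coefficient. That part is controlled through the logarithmic gradient of the density, an idea used by Bogachev et al. (2016), and through the classical entropy production identity.

**Lemma 3** *Let $0\notin\Xi$, let $U,V\in C_b^\infty$ satisfy Assumption 1, and let $H\ge\max\{2,h^{-1},\|U\|_\infty,\|V\|_\infty\}$. Put $s_0:=H^{-4}$. For every bounded measurable $\rho$ on $[s_0,h]$ with $\int_{s_0}^h\rho=h-s_0$,*

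$$\sqrt{\sigma\mathcal I_h(x)}\le\Big(\int_{s_0}^h\rho^2(s)E_xS(X_s)\,ds\Big)^{1/2}+C(1+\|\rho\|_\infty)\sqrt{\log H}.$$

*Proof* Let $f_s$ be the density of $X_s$. The coefficients are in $C_b^\infty$ and uniformly elliptic. Hence, for $s\in[s_0,h]$, the density is smooth, has Gaussian upper and lower bounds, and has derivatives with Gaussian upper bounds (Friedman 1964; Aronson 1968). We use these facts only to justify differentiation and integration by parts. In particular, $\int f_s'^2/f_s=-\int f_s''\log f_s<\infty$.

*Step 1.* Put

$$\mathcal E(s):=\int f_s\log f_s,\qquad R_s:=\frac{(V^2f_s)'}{Vf_s},\qquad\mathcal F(s):=\int R_s^2f_s.$$

Since $Vf_s'/f_s=R_s-2V'$, the forward equation gives

$$\mathcal E'(s)=-\mu\int U'f_s-\frac\sigma2\int R_s(R_s-2V')f_s\le C-\frac\sigma4\mathcal F(s).$$

By (12), $\operatorname{Var}X_h\le CH^2$. The Gaussian law maximizes entropy for a given variance, so $\mathcal E(h)\ge-C\log H$.

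The process $Y_s:=\int_x^{X_s}dz/(\sqrt\sigma V(z))$ has unit diffusion coefficient and drift bounded by $CH$. By Girsanov's theorem, the relative entropy of the law of $Y_{s_0}$ with respect to $\mathcal N(0,s_0)$ is at most $CH^2s_0\le C$. Changing variables and using $V\ge1/L$, we obtain

$$\mathcal E(s_0)\le C-\tfrac12\log(2\pi s_0)\le C\log H.$$

Therefore

$$\int_{s_0}^h\mathcal F(s)\,ds\le C\log H.\tag{15}$$

*Step 2.* Let $P_s$ be the semigroup and $\mathcal L$ its generator. Take $\varphi\in C_c^\infty$ with $\operatorname{Var}\varphi(X_h)=\sigma$, and put

$$u_s:=P_{h-s}\varphi,\qquad q(s)^2:=\int V^2u_s'^2f_s,\qquad A(s):=\int Uu_s'f_s.$$

Itô's formula gives $\varphi(X_h)-E_x\varphi(X_h)=\sqrt\sigma\int_0^h(Vu_s')(X_s)\,dW_s$. Hence

$$\int_0^hq^2=1,\qquad E_x[\varphi(X_h)M_h]=\int_0^hA,\qquad|A(s)|\le q(s)\sqrt{E_xS(X_s)}.$$

By density of $C_c^\infty$ in $L^2(f_h)$, the supremum of $\int_0^hA$ over such $\varphi$ is $\sqrt{\sigma\mathcal I_h(x)}$.

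The number $\int(\mathcal Lu_s)f_s=P_h\mathcal L\varphi(x)$ does not depend on $s$. Integrating its second-order term by parts gives

$$\mu A(s)=P_h\mathcal L\varphi(x)+e(s),\qquad e(s):=\frac\sigma2\int R_sVu_s'f_s,$$

and $|e(s)|\le Cq(s)\sqrt{\mathcal F(s)}$. Since $1-\rho$ has integral zero,

$$\int_0^hA=\int_0^{s_0}A+\int_{s_0}^h\rho A+\frac1\mu\int_{s_0}^h(1-\rho)e.$$

Apply the Cauchy–Schwarz inequality to each term. The first is at most $LH\sqrt{s_0}\le C$, the second gives the main term, and the third is bounded using (15). $\square$

### 6.2 Proof of Theorem 1

Write

$$\beta:=B(T_n'),\quad b:=\Lambda_h(\beta),\quad\omega:=\sup_{t\le T_n'}\frac t{B(t)},\quad\lambda_n:=\lambda h+h^2b.$$

Condition (7) gives $\lambda_n\omega\to0$. Since $\omega$ is bounded below, also $\lambda_n\to0$ and $h\log\beta\to0$. For $n':=\lceil T_n'/h\rceil\le2\omega\beta/h$, it follows that $h\log n'\to0$. Let $\zeta_i$ be the variable $\zeta$ for the $i$th step. By (13), the event $\Omega_n:=\{\max_{i\le n'}\zeta_i\le\varepsilon_0\}$ has probability tending to one.

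*Step 1: $b/K_n$ is bounded in probability.* As $h_n$ decreases, $T_{n+1}-T_n\le h_1$. So every large $t$ lies between two consecutive values of $T_n$ at which $B$ is comparable to $B(t)$. Since $I$ is monotone, for each $\varepsilon>0$ there is $\Gamma\ge1$ such that

$$P\{\Gamma^{-1}\le I(t)/B(t)\le\Gamma\}\ge1-\varepsilon\quad\text{for all large }t.\tag{16}$$

Put $R:=2\Gamma^2\vee c_B$, $J:=1\vee\lfloor\log_R(h\beta)\rfloor$, and $u_j:=B^{-1}(R^{-j}\beta)$ for $0\le j\le J$. For $1\le j\le J$,

$$u_{j-1}-u_j\ge1,\qquad B(u_{j-1})\ge\beta\wedge h^{-1},\qquad J(\beta\wedge h^{-1})\ge\frac b{3\log R}.\tag{17}$$

In particular, $u_J\to\infty$. Let $\mathcal N_j$ be the set of $i\le n'$ for which $[t_{i-1},t_i]$ meets $[u_j,u_{j-1}]$. Each $i$ lies in at most two of these sets. Define

$$K^{(j)}:=\sum_{i\in\mathcal N_j}a_i^2\mathbf 1\{a_i^2\ge h\lambda_n\},\qquad Z_j:=h\sum_{i\in\mathcal N_j}(\lambda_n+\zeta_i^2).$$

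By (12), $EZ_j\le C\lambda_nu_{j-1}\le C\lambda_n\omega B(u_{j-1})$.

If a step in $\mathcal N_j$ starts at a fast point, then $K^{(j)}\ge c/h$. Otherwise Lemma 2(a) gives, on $\Omega_n$,

$$I(u_{j-1})-I(u_j)\le C_1(K^{(j)}+Z_j).$$

Call $j$ *good* if the event in (16) holds at $u_j$ and at $u_{j-1}$, and $C_1Z_j\le B(u_{j-1})/(4\Gamma)$. For good $j$ we have $I(u_{j-1})-I(u_j)\ge B(u_{j-1})/(2\Gamma)$. In both cases, therefore,

$$K^{(j)}\ge c\,\Gamma^{-1}(\beta\wedge h^{-1})\quad\text{on }\Omega_n.$$

For large $n$, each $j$ is good with probability at least $1-3\varepsilon$. By Markov's inequality, with probability at least $1-7\varepsilon$, the event $\Omega_n$ holds and at least $J/2$ indices are good. On that event, (17) gives

$$\sum_{i\le n'}a_i^2\mathbf 1\{a_i^2\ge h\lambda_n\}\ge c_\varepsilon b,$$

with $c_\varepsilon>0$ independent of $n$. If $K_n\le b$, every index contributing to this sum is selected in (5). Hence $K_n\ge(1\wedge c_\varepsilon)b$ on the same event.

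*Step 2: the estimation error.* If $\chi_i=1$, then $\sqrt hD_h\le|U|/\sqrt\lambda$ at $X_{t_{i-1}}$. By (14) and the choice of $\lambda$,

$$G_n(\mu)-G_n(\mu')\ge\tfrac12K_n(\mu'-\mu)\qquad(\mu'>\mu).$$

Since $|G_n(\hat\mu_n)|\le|G_n(\mu_0)|$, we obtain

$$|\hat\mu_n-\mu_0|\le4|G_n(\mu_0)|/K_n.\tag{18}$$

Let $\mathcal M_n$ be $G_n(\mu_0)$ with $\sigma_0$ in place of $\tilde\sigma_n$. Its summands are martingale differences, with conditional variances at most $C\chi_ia_i^2$ by (12). As $K_i$ is predictable, the sum of the terms with $K_i\le k$ has second moment at most $Ck$. Splitting into the events $2^jk\le K_n<2^{j+1}k$ gives

$$P\Big(K_n\ge k,\ \frac{|\mathcal M_n|}{K_n}>\frac y{\sqrt k}\Big)\le\sum_{j\ge0}\frac{C2^{j+1}}{y^24^j}\le\frac C{y^2}.$$

By Step 1, $\mathcal M_n/K_n=O_P(b^{-1/2})$.

Locally uniformly in $x$, we have $E_x(X_h-x)^2=\sigma_0hV^2(x)+O(h^{3/2})$ and $E_x(X_h-x)^4=O(h^2)$. Since $X$ is bounded on $[0,1]$, localization gives $\tilde\sigma_n-\sigma_0=O_P(\sqrt h)$. If $\chi_i=1$, then $K_i\le2h^{-3}a_i^2$, so

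$$h^{3/2}\sum_i\chi_ia_i\le\sqrt2\sum_{i:\chi_i=1}\frac{K_i-K_{i-1}}{\sqrt{K_i}}\le2\sqrt{2K_n}.$$

By (14),

$$|G_n(\mu_0)-\mathcal M_n|\le C|\tilde\sigma_n-\sigma_0|\,h\sum_i\chi_ia_i=O_P(1)\sqrt{K_n}.$$

Together with (18) and Step 1, this proves the theorem. $\square$

### 6.3 Proof of Theorem 2

Girsanov's theorem gives $\partial_\mu m_\vartheta(x)=E_x[\xi_hM_h]$, so $|\partial_\mu m_\vartheta|\le\sqrt{\mathcal I_h}\,\|\xi_h\|_2$. By (12), (14) and $D_h\le C(\bar V+h|U|)$,

$$\sqrt{\sigma\mathcal I_h(x)}\ge(1-C\sqrt h)Q-Ch.$$

For the upper bound, it suffices to obtain (9) with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Put $\Omega:=\{\zeta\le\varepsilon\}$. If $\varepsilon'$ is small, then $h\le\varepsilon$ and, by (13),

$$\int_0^hE_x[S(X_s);\Omega^c]\,ds\le2hL^2H^2e^{-c\varepsilon^2/h}\le h^2.$$

We also use $|U(X_s)|\le(1+Ch)|U(x)|+L\zeta\bar V$.

*Case 1: $h|U(x)|\le\varepsilon\bar V$.* By (11), $V(X_s)\ge(1-C\varepsilon)\bar V$ on $\Omega$. Jensen's inequality and (12) give

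$$\sqrt{\sigma\mathcal I_h(x)}\le\Big(\int_0^hE_xS(X_s)\,ds\Big)^{1/2}\le(1+C\varepsilon)Q+Ch.$$

*Case 2: $h|U(x)|>\varepsilon\bar V$, that is, $\sqrt hQ>\varepsilon$.* Put $\tilde v_s:=(v_s-L\varepsilon\bar V)_+$. On $\Omega$ we have $V(X_s)\ge\tilde v_s$, and so $\tilde v_s^2S(X_s)\le(1+Ch)U^2(x)$. Moreover,

$$Z:=\int_{s_0}^h\tilde v_s^2\,ds\ge(1-L\varepsilon)^2h\bar V^2-H^{-2}\ge(1-C\varepsilon)h\bar V^2.$$

Choose $\rho(s):=(h-s_0)\tilde v_s^2/Z$. The second bound in (11) gives $\|\rho\|_\infty\le C(1+\sqrt hQ)$, and

$$\int_{s_0}^h\rho^2E_xS(X_s)\,ds\le(1+Ch)\frac{h^2U^2(x)}Z+h^2\|\rho\|_\infty^2\le(1+C\varepsilon)Q^2+h^2\|\rho\|_\infty^2.$$

Since $1+\|\rho\|_\infty\le C\varepsilon^{-1}\sqrt hQ$, Lemma 3 yields

$$\sqrt{\sigma\mathcal I_h(x)}\le\big(1+C\varepsilon+C\varepsilon^{-1}\sqrt{h\log H}\big)Q.$$

Taking $\varepsilon'\le\varepsilon^4$ finishes the proof. $\square$

### 6.4 Proof of Theorem 3

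Constants may now depend also on $B$ and $p$. They are uniform in $\vartheta\in\Theta$.

#### 6.4.1 Construction

The function $w$ below creates a short interval of low noise at each integer. The function $g$ is a time change, which makes the process reach the $j$th interval at about time $B^{-1}(e^j)/\mu$.

Put $u_j:=B^{-1}(e^j)$ and $\tau_j:=u_{j+1}-u_j$ for $j\ge0$. By regularity, $\tau_j$ is non-decreasing and $\tau_j\le Ce^{j/\gamma}$. Fix a smooth, even, 1-periodic function $\alpha$ that is non-increasing on $[0,1/2]$, equals 1 on $[0,1/8]$ and vanishes on $[1/4,1/2]$. On $[j,j+1]$ define

$$g:=\alpha+\delta_j(1-\alpha),\qquad\text{where }\delta_j\in(0,1]\text{ solves }\ \tau_0\int_j^{j+1}g^{-2}=\tau_j.$$

Then $\tau_j/\tau_0\le\delta_j^{-2}\le2\tau_j/\tau_0$. The function $g$ is smooth with bounded derivatives, and $\int_j^{j+1}|g'|g^{-3}\le\delta_j^{-2}$. For $y>0$, put

$$d(y):=(e^{-2y}+\sin^2\pi y)^{1/2},\qquad w(y):=\{y^p+d(y)^{-2}\}^{-1/2}.$$

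Let $\ell:=2+1/\gamma$ and $z_j:=e^{\ell j}$. For $x=e^{\ell y}\ge z_1$, define

$$U(x):=\frac\ell{\tau_0}\,x\,g(y)^2,\qquad V(x):=x\,g(y)\,w(y).$$

Extend both to positive smooth functions on $\mathbb R$ that are constant on $(-\infty,0]$.

For $y\ge1$ we have $ce^{-y}\le w\le y^{-p/2}\wedge d$, and $w'=w^3(d'd^{-3}-py^{p-1}/2)$ is bounded. Since $d$ is the norm of a curve with bounded derivatives, $|d^{(k)}|\le C_kd^{1-k}$. Writing $w=d(1+y^pd^2)^{-1/2}$ then gives $|w^{(k)}|\le C_ke^{ky}$.

The $k$th derivative in $x$ of a function $xF(y)$ is $x^{1-k}$ times a linear combination of $F,\dots,F^{(k)}$. As $\ell(k-1)\ge k$ for $k\ge2$, all derivatives of $U,V$ of positive order are bounded. Finally, $g\ge ce^{-y/(2\gamma)}$ gives $\inf V>0$. For $y\ge1$,

$$U\ge ce^{2y},\qquad S=\frac{\ell^2g^2}{\tau_0^2w^2},\qquad\frac{dx}U=\frac{\tau_0\,dy}{g^2}.\tag{19}$$

#### 6.4.2 Occupation times and proof of (i)

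Put $r:=V^2/U$. For $y\ge1$ we have $r=\tau_0xw^2/\ell$, so $r'(x)\to0$ as $x\to\infty$. The scale function $\mathfrak s$ has derivative $\mathfrak s'(x)=\exp\{-(2\mu/\sigma)\int_0^x1/r\}$, and $\mathfrak s(-\infty)=-\infty$. For large $x$,

$$(r\mathfrak s')'=(r'-2\mu/\sigma)\mathfrak s'\le-(\mu/\sigma)\mathfrak s',$$

so $\mathfrak s(\infty)-\mathfrak s(x)\le(\sigma/\mu)r(x)\mathfrak s'(x)$. Thus $X_t\to\infty$ almost surely. The expected occupation density over $[0,\infty)$ is the Green function

$$\frac{2\{\mathfrak s(\infty)-\mathfrak s(x\vee0)\}}{\sigma V^2(x)\mathfrak s'(x)}.$$

It is at most $C/U(x)$ for $x\ge0$, and at most $Ce^{-c|x|}$ for $x<0$. By (19), every measurable $f\ge0$ satisfies

$$E\int_0^\infty f(X_t)\,dt\le C\sup_{x\le z_1}f(x)+C\int_1^\infty f(e^{\ell y})\,g(y)^{-2}\,dy.\tag{20}$$

Let $\eta_j$ be the hitting time of $z_j$. Itô's formula for $x\mapsto\int_0^x1/U$ gives

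$$u_j+\text{const}=\mu\eta_j+\sqrt\sigma\int_0^{\eta_j}\frac VU(X_t)\,dW_t-\frac\sigma2\int_0^{\eta_j}\frac{U'}S(X_t)\,dt.$$

For $y\ge1$ we have $|U'|\le C(g^2+g|g'|)$. So (20) yields, for $j\ge2$,

$$E\int_0^{\eta_j}\frac{dt}{S(X_t)}\le C\sum_{i=1}^{j-1}i^{-p}\tau_i^2,\qquad E\int_0^{\eta_j}\frac{|U'|}S(X_t)\,dt\le C\sum_{i=1}^{j-1}i^{-p}\tau_i.$$

Since $p>1$, the Cauchy–Schwarz inequality gives

$$E|\mu\eta_j-u_j|\le C\Big(\sum_{i=1}^{j-1}i^{-p}\tau_i^2\Big)^{1/2}.\tag{21}$$

Fix an integer $m\ge2$ and put $N:=\lfloor\log B(\mu t)\rfloor$, so that $u_N\le\mu t<u_{N+1}$. We apply (21) twice.

- For $j=N-m$, its right side is at most $C\tau_{N-m}$, while $\mu t-u_{N-m}\ge m\tau_{N-m}$.
- For $j=N+m$, put $\Delta:=u_{N+m}-u_{N+1}\ge(m-1)\tau_N$. The right side is at most $C(\tau_N+N^{-p/2}\Delta)$, while $u_{N+m}-\mu t\ge\Delta$.

Markov's inequality gives

$$\liminf_{t\to\infty}P(\eta_{N-m}\le t<\eta_{N+m})\ge1-C/m.\tag{22}$$

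Next let $\Phi(x):=\int_0^x1/r$. Since $dx/r=\ell^2\tau_0^{-1}w^{-2}dy$ and $\int_j^{j+1}d^{-2}\asymp e^j$, we have $\Phi(z_j)\asymp e^j$. By Itô's formula,

$$\Phi(X_t)=\int_0^t\Big\{\mu-\frac\sigma2r'(X_s)\Big\}\,dI(s)+\sqrt\sigma\int_0^t\frac UV(X_s)\,dW_s.$$

The martingale has bracket $\sigma I(t)$. As $\Phi(X_t)\to\infty$ and $r'$ is bounded, $I(\infty)=\infty$ almost surely. The strong law for martingales and $r'(X_t)\to0$ then give $\Phi(X_t)/I(t)\to\mu$. Hence, almost surely, $c\le e^{-j}I(\eta_j)\le C$ for all large $j$. Together with (22), this proves (i).

#### 6.4.3 Proof of (ii)

Put $\beta_n:=B(\mu_0T_n)$ and $N:=\lfloor\log\beta_n\rfloor$. Fix $m\ge2$ and let $z:=z_{N+m}$, $z':=z_{N+m+1}$. By (10), $(N+m+1)^p\le C/h$ for large $n$.

Take a smooth $\psi$ with $0\le\psi'\le1$ that is the identity on $(-\infty,z']$ and constant on $[2z',\infty)$. The truncated coefficients $U\circ\psi$ and $V\circ\psi$ lie in $C_b^\infty$ and satisfy Assumption 1 with the same $L$. They are bounded by $H:=h^{-1}\vee Cz'$. A tilde will refer to this truncated model.

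Since $hN\to0$ and $\log T_n\le CN$, we have $h\log(nH)\to0$. Therefore

$$(nH)^ae^{-c/h}\to0\qquad\text{for all }a,c>0.\tag{23}$$

For $x\le z$ we have $U(x)+V(x)\le Cz$. Thus there is a constant $\varepsilon_1\le\varepsilon_0$ such that a step started at $x\le z$ stays below $z'$ on $\{\zeta\le\varepsilon_1\}$. On this event the two models, driven by the same $W$, coincide during the step.

*Step 1.* We claim that, for large $n$, all $x\le z$ and all $\vartheta\in\Theta$,

$$\tilde{\mathcal I}_h(x)\le\Psi(x):=CE_x\int_0^hS_h(X_s)\mathbf 1\{X_s\le z'\}\,ds+\frac1n.\tag{24}$$

If $x$ is slow, use $\sigma\tilde{\mathcal I}_h(x)\le\tilde E_x\int_0^h\tilde S(X_s)\,ds$. Lemma 2(a) bounds the part on $\{\zeta\le\varepsilon_1\}$. The rest is $o(1/n)$ by (13) and (23).

If $x$ is fast, then $S(x)\ge ch^{-2}$, so $x=e^{\ell y}$ with $y>2$. Since $S\le C(y^p+d^{-2})$ and $y^p\le C/h$, it follows that $d(y)\le Ch$. Hence $y$ is within $Ch$ of an integer. There $g=1$, so the flow is given by $y_s=y+\mu s/\tau_0$ for $s\le h$. Along it, $y_s^pd(y_s)^2\le Ch$, and therefore $w(y_s)\ge|\sin\pi y_s|/2$. This gives

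$$\bar V^2\ge\frac{x^2}{4h}\int_0^h\sin^2(\pi y_s)\,ds\ge ch^2U^2(x).$$

Thus $Q^2\le C/h$, and Theorem 2 gives $\tilde{\mathcal I}_h(x)\le C/h$. By Lemma 2(b) and (13), the expectation in (24) is at least $c/h$. This proves the claim.

*Step 2.* Wherever $g<1$, the function $d$ is bounded below. So (19) and $S_h\le S\wedge h^{-2}$ give

$$S_h\,g^{-2}\le C\{y^p+(d^{-2}\wedge h^{-2})\}\qquad(y\ge1).$$

For $1\le j\le N+m$, the integral of the right side over $[j,j+1]$ is at most $C(e^j\wedge h^{-1})$. By the Markov property and (20), uniformly in $\vartheta$,

$$E_\vartheta\sum_{i=1}^n\Psi(X_{t_{i-1}})\le C\sum_{j=1}^{N+m}(e^j\wedge h^{-1})\le C\int_0^{N+m+1}\frac{e^y\,dy}{1+he^y}\le C_mb_n(\mu_0).\tag{25}$$

*Step 3.* Let $\iota:=n\wedge\min\{i:X_{t_i}>z\}$. By (13) and the coupling above, the laws of the stopped sample $(X_{t_{i\wedge\iota}})_{i\le n}$ in the two models differ by at most $2ne^{-c/h}$ on every event. Since $\Psi\le C/h+1$, the bounds (23)–(25) imply

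$$\sup_{\vartheta\in\Theta}\tilde E_\vartheta\sum_{i=1}^\iota\tilde{\mathcal I}_h(X_{t_{i-1}})\le C_mb_n(\mu_0).\tag{26}$$

We now use the standard representation of the discrete score as a conditional expectation; see, e.g., Ning and Shimizu (2026). If an event $A$ is determined by the stopped sample, Girsanov's theorem gives $\partial_\mu\tilde P_\vartheta(A)=\tilde E_\vartheta[\mathbf 1_A\tilde M_{t_\iota}]$.

The increment $\tilde M_{t_i}-\tilde M_{t_{i-1}}$ is a functional of the path on $[t_{i-1},t_i]$. By the Markov property, its conditional expectation given the sample depends only on the two endpoints. These conditional expectations are martingale differences with conditional variances $\tilde{\mathcal I}_h(X_{t_{i-1}})$. So (26) gives

$$|\partial_\mu\tilde P_\vartheta(A)|\le\sqrt{C_mb_n(\mu_0)}.$$

For an arbitrary event $A$ of the full sample, apply this to $A\cap\{\max_iX_{t_i}\le z\}$. We obtain

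$$P^n_{\vartheta_0}(A)-P^n_{(\mu_n,\sigma_0)}(A)\le P_{\vartheta_0}(\eta_{N+m}\le T_n)+4ne^{-c/h}+|\mu_n-\mu_0|\sqrt{C_mb_n(\mu_0)}.$$

Take the supremum over $A$, let $n\to\infty$, and then let $m\to\infty$. By (22), this proves (ii).

#### 6.4.4 Proof of (iii)

The argument is in the spirit of Le Cam's (1953) theorem on superefficiency. Work along the given subsequence, and suppose that the set has positive measure. By Egorov's theorem, there are a subset $A$ of positive measure and positive numbers $\varepsilon_n\to0$ such that

$$\sup_{\mu\in A}P^n_{(\mu,\sigma)}\big(\sqrt{b_n(\mu)}\,|\bar\mu_n-\mu|>\varepsilon_n\big)\to0.$$

Let $\mu_0\in A$ be a density point of $A$, and put $e_n:=\varepsilon_n/\sqrt{b_n(\mu_0)}$. For large $n$ there is $\mu_n\in A\cap[\mu_0+3e_n,\mu_0+4e_n]$. Since $b_n(\mu_n)\ge b_n(\mu_0)$, the probability of $\{|\bar\mu_n-\mu_0|\le e_n\}$ tends to one under $\mu_0$ and to zero under $\mu_n$. This contradicts (ii). $\square$
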